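# FAST SUMMABILITY METHODS FOR THE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic rates that summability methods can give to the regularized projection iteration for the monotone linear complementarity problem. Take any positive step sizes which tend to zero and whose partial sums $S_n$ diverge, and any nonnegative $\omega_n=o(S_n)$. We construct regularization parameters and a triangular convergence preserving matrix, both independent of the problem, for which the iterates are bounded exactly when a solution exists. The transformed iterates are then within $e^{-\omega_n}$ of the least two-norm solution, from an index that depends on the problem and the starting point. Otherwise the same matrix yields a certificate of infeasibility at the same rate. No problem-independent method of this form has such a rate unless $\omega_n=o(S_n)$. The solvability criterion and the rate of convergence to the solution extend to monotone piecewise affine maps.

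## § 1. Introduction

Given $F:\Re^d\to\Re^d$, the complementarity problem NLCP$(F)$ asks for a vector $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. All our maps are monotone:
$$(x-y)^T(F(x)-F(y))\ge0,\qquad x,y\in\Re^d .$$
For $F(x)=Mx+q$ the problem is denoted by LCP$(M,q)$. The matrix $M$ is then positive semidefinite but need not be symmetric. Our subject is the regularized projection iteration
$$x^{n+1}=\{(1-\alpha_n\varepsilon_n)x^n-\alpha_nF(x^n)\}_+,\qquad \alpha_n>0,\quad 0\le\alpha_n\varepsilon_n\le1. \tag{1.1}$$
We put $S_n=\alpha_0+\dots+\alpha_{n-1}$.

The main theorem of [Subramanian, 1986] treats (1.1) for LCP$(M,q)$ with $x^0=0$ under the conditions
$$\sum\alpha_n=\infty,\quad\sum\alpha_n^2<\infty,\quad\sum\alpha_n\varepsilon_n<\infty,\quad\varepsilon_n\le1,\quad\alpha_n/\varepsilon_n\downarrow0, \tag{1.2}$$
where $\alpha_0/\varepsilon_0$ must be small in terms of $\|M\|$. It states that boundedness of the iterates is equivalent to solvability, and that their $\alpha$-weighted means then converge to some solution. No rate is given. Even in one dimension the error of these means can be of order $n^{-1/2}$ or larger (Remarks 3.3).

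Under other conditions on the parameters, convergence of the iterates themselves to the least two-norm solution is classical; see [Bakushinskii, 1977]. More recently (1.1) has been studied as anchored gradient descent [Ryu, Yuan and Yin, 2019]. A residual of order $n^{-1/2}$ was proved without constraints in [Surina et al., 2026], and with constraints in [Cai and Zheng, 2026]; see also [Chen, 2026]. These bounds hold uniformly for monotone Lipschitzian maps. Richardson extrapolation in a regularization parameter is studied in [Bach, 2020], where it improves polynomial rates for minimization problems under nondegeneracy assumptions. We know of no earlier bound of better than polynomial order for (1.1), or for a summability transform of it, that covers all solvable monotone linear complementarity problems.

Linear rates are known for different iterations, whose steps are adapted to the data. Examples are the extragradient method [Tseng, 1995] and a projection and contraction method [He, 1996]. For linear programs there is also a restarted Halpern method, which detects infeasibility as well [Lu and Yang, 2024]. These results do not select the least two-norm solution.

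We keep the iteration (1.1) and ask what can be gained by choosing only $\{\varepsilon_n\}$ and the summability matrix, before the problem is known. Theorems 2.7 and 2.9 answer this for every step sequence with $\alpha_n\to0$ and $S_n\to\infty$, and so for every step sequence allowed by (1.2):

> For $\omega_n\ge0$, one sequence $\{\varepsilon_n\}$ and one triangular convergence preserving matrix can give the eventual error bound $e^{-\omega_n}$ on all solvable monotone linear complementarity problems if and only if $\omega_n=o(S_n)$.

For instance, the steps $\alpha_n=1/\log(n+2)$ allow the error $\exp(-n/\log^2n)$, and suitable steps allow any prescribed $\omega_n=o(n)$. The solvability criterion is retained, and the limit is the least two-norm solution. We need no uniqueness, no strict complementarity, and no knowledge of $\|M\|$ or $d$. The bound is asymptotic: the index from which it holds depends on $M$, $q$ and $x^0$. Section 3 treats piecewise affine maps.

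As for notation, $\|\cdot\|$ is the Euclidean norm, inequalities between vectors are componentwise, and $x_+$ is the projection of $x$ on the nonnegative orthant. Members of a sequence of vectors carry superscripts. The least two-norm solution, when it exists, is $\bar x$, and $L$ is a Lipschitz constant of $F$. Expectation and probability are written $\mathbb E$ and $\Pr$, and $\mathbb E[X;A]$ is the integral of $X$ over the event $A$. They serve only to write certain integrals, since the method is deterministic. The symbol ∎ closes a proof.

## § 2. Summability of the Fixed Point Iterates

We first recall two standard tools.

**2.1. Definition.** *Let $B=(B_{nj})_{n,j\ge0}$ be triangular, that is, $B_{nj}=0$ for $j>n$. The $B$-transform of $\{x^n\}$ is $y^n=\sum_jB_{nj}x^j$. The matrix is convergence preserving if it transforms each convergent sequence into one with the same limit.*

**2.2. Theorem** (Toeplitz; see [Peyerimhoff, 1969]). *A triangular matrix is convergence preserving if and only if its absolute row sums are bounded, its row sums tend to $1$, and each column tends to $0$.*

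**2.3. Proposition** [Subramanian, 1986]. *If $F$ is monotone with Lipschitz constant $L$, $\alpha>0$ and $0\le\alpha\varepsilon\le1$, then $x\mapsto\{(1-\alpha\varepsilon)x-\alpha F(x)\}_+$ has Lipschitz constant $\sqrt{(1-\alpha\varepsilon)^2+\alpha^2L^2}$.*

*Proof.* The projection is nonexpansive. In the expansion of $\|(1-\alpha\varepsilon)(x-y)-\alpha(F(x)-F(y))\|^2$ the cross term is nonpositive. ∎

For the rest of this section $F(x)=Mx+q$ with $M$ positive semidefinite. The complementarity problem of a continuous strongly monotone map has exactly one solution [Karamardian, 1972]. For $\varepsilon>0$ let $z(\varepsilon)$ solve LCP$(M+\varepsilon I,q)$, and put
$$u(\varepsilon)=\varepsilon z(\varepsilon),\qquad w(\varepsilon)=F(z(\varepsilon))+u(\varepsilon).$$
The following facts about this path are essentially known. We prove them in the form we need.

**2.4. Proposition.** *There is an index set $J$ such that, for all small $\varepsilon>0$, $z_i(\varepsilon)=0$ for $i\notin J$ and $w_i(\varepsilon)=0$ for $i\in J$. For these $\varepsilon$ the path is rational and has a convergent expansion*
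$$z(\varepsilon)=\sum_{r\ge-1}c_r\varepsilon^r,\qquad c_r\in\Re^d .$$
*The vector $v=c_{-1}$ satisfies*
$$v\ge0,\qquad M^Tv\le0,\qquad q^Tv=-\|v\|^2, \tag{2.1}$$
*and it is the shortest vector $v'$ for which the system $x\ge0$, $Mx+q+v'\ge0$ is feasible. The problem LCP$(M,q)$ is solvable if and only if $v=0$, and then $c_0=\bar x$.*

*Proof.* For each $J$ consider the candidate with $z_J=-(M_{JJ}+\varepsilon I)^{-1}q_J$ and all other components zero. The components of these candidates and of the corresponding vectors $w$ are finitely many rational functions. They therefore have constant signs on a common interval $(0,\varepsilon_0)$. The candidate that solves the problem at $\varepsilon_0/2$ then solves it on the whole interval.

Complementarity gives
$$z^TMz+\varepsilon\|z\|^2+q^Tz=0 .$$
Hence $\|z\|\le\|q\|/\varepsilon$, and the pole at $0$ is at most simple. The coefficient of $\varepsilon^{-2}$ in this identity gives $v^TMv=0$, so $(M+M^T)v=0$. The coefficient of $\varepsilon^{-1}$ then gives $q^Tv=-\|v\|^2$. Also $v=\lim\varepsilon z\ge0$ and $Mv=\lim\varepsilon w\ge0$. This proves (2.1).

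The vectors $v'$ that make the system feasible form a polyhedron. It contains every $u(\varepsilon)$, and hence their limit $v$. For each such $v'$, multiplying $Mx+q+v'\ge0$ by $v^T$ gives $v^Tv'\ge\|v\|^2$. So $v$ is the shortest.

If $x$ is a solution, then $(z-x)^T(w-F(x))\le0$, and monotonicity gives $(z-x)^Tz\le0$. Thus $\|z(\varepsilon)\|\le\|x\|$ and $v=0$. Conversely, if $v=0$, then $c_0=\lim z(\varepsilon)$ is a solution by continuity. It satisfies $(c_0-x)^Tc_0\le0$ for every solution $x$, so $c_0=\bar x$. ∎

By (2.1), a nonzero $v$ is a Farkas certificate of infeasibility.

Our plan is to make the iterates follow the expansion of $z(\varepsilon)$, with the powers $\varepsilon^r$ replaced by numbers $\mu_{j,r}$ that do not depend on the problem. The next lemma constructs these numbers on one block of steps. Property (a) matches them to the iteration, (b) will preserve signs, (c) will remove the initial error, and (d) will remove the bias due to regularization.

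**2.5. Lemma.** *For every integer $p\ge0$ and every $\delta\in(0,1]$ there is $\gamma=\gamma(p,\delta)\in(0,1]$ with the following property. Let $\alpha_0,\dots,\alpha_{N-1}\in(0,\frac12]$ and $s_j=\sum_{i<j}\alpha_i$, and suppose that $\sigma:=s_N\ge1/\gamma$. Then there are an integer $m\ge\max(\gamma\sigma,p+2)$, numbers $\mu_{j,r}$ $(0\le j\le N,\ -1\le r\le m+1)$ and weights $b_0,\dots,b_N$ such that, with $\varepsilon_j:=\mu_{j,1}$, the following hold.*

(a) *We have $\mu_{j,0}=1$ and*
$$\mu_{j+1,r}=(1-\alpha_j\varepsilon_j)\mu_{j,r}+\alpha_j\mu_{j,r+1}\qquad(j<N,\ r\le m).$$

(b) *If $r\le p+1$, then $\mu_{j,r}>0$ and $|\mu_{j,l}|\le\delta^{l-r}\mu_{j,r}$ for $r\le l\le m+1$. In particular $0<\varepsilon_j\le\delta$.*

(c) *For all $j$, $\sum_{i<j}\alpha_i\varepsilon_i\ge\gamma s_j$ and $\mu_{j,-1}\le2\sigma$.*

(d) *We have $b_j=0$ whenever $s_j<\sigma/2$, and*
$$\sum_jb_j=1,\qquad\sum_j|b_j|\le9,\qquad\Big|\sum_jb_j\mu_{j,r}\Big|\le\delta^re^{-\gamma\sigma}\quad(1\le r\le m).$$
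*If $p=0$, the only nonzero weight is $b_N=1$.*

*Proof.* Decreasing $\gamma$ strengthens the hypothesis and weakens the conclusions. It therefore suffices to obtain the conclusions, with some $\gamma>0$, for all sufficiently large $\sigma$. The constants $C$ and the thresholds below depend only on $p$ and $\delta$. Limits are taken as $\sigma\to\infty$ and are uniform in the steps.

*Construction.* Put $T=\sigma/2$ and $m=\lfloor\delta T/4\rfloor$. Let $g$ be the probability density on $\Re$ proportional to $(\cosh t)^{-m}$. Then $g^{(k)}(t)=Q_k(\tanh t)g(t)$, where
$$Q_0=1,\qquad Q_{k+1}(y)=(1-y^2)Q_k'(y)-myQ_k(y).$$
Since $\deg Q_k\le k$, passing from $Q_k$ to $Q_{k+1}$ multiplies the sum of the absolute values of the coefficients by at most $2k+m$. Hence
$$|g'|\le mg,\qquad |g^{(k)}|\le(4m)^kg\le(\delta T)^kg\quad(0\le k\le m+2). \tag{2.2}$$

Let $Y,\xi_0,\dots,\xi_{N-1}$ be independent, where $Y$ has density $g$ and each $\xi_i$ is exponential with mean $1$. For positive numbers $a_i$, to be chosen shortly, put
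$$Z_j=Y+\frac1T\sum_{i=j}^{N-1}a_i\xi_i,\qquad \Phi_j(t)=\int_0^\infty s^pg_j(t-s)\,ds,$$
where $g_j$ is the density of $Z_j$. With $\Phi_j^{(-1)}(t)=\int_{-\infty}^t\Phi_j$, we have
$$\Phi_j^{(r)}(t)=\frac{p!}{(p-r)!}\,\mathbb E[(t-Z_j)^{p-r};Z_j<t]\quad(-1\le r\le p),\qquad \Phi_j^{(p+1)}=p!\,g_j. \tag{2.3}$$
Each function in (2.3) is the convolution of $g$ with a positive measure. It is therefore positive, and by (2.2)
$$|\Phi_j^{(r+k)}|\le(\delta T)^k\Phi_j^{(r)}\qquad(-1\le r\le p+1,\ 0\le k\le m+2). \tag{2.4}$$
Since $g_j(t)=\int_0^\infty g_{j+1}(t-a_j\xi/T)e^{-\xi}d\xi$, integration by parts gives $g_{j+1}=g_j+(a_j/T)g_j'$. Consequently
$$\Phi_{j+1}^{(r)}=\Phi_j^{(r)}+\frac{a_j}{T}\Phi_j^{(r+1)}\qquad(r\ge-1). \tag{2.5}$$

We choose $a_{N-1},\dots,a_0$ in this order. Once the $a_i$ with $i>j$ are fixed, $\rho_j:=\Phi_j(1)/\Phi_{j+1}(1)$ is a continuous function of $a_j$. By (2.4) and (2.5) it lies between $1/(1+a_j)$ and $1$. So $a_j\rho_j$ is at most $\alpha_j$ when $a_j=\alpha_j$, and at least $\alpha_j$ when $a_j=2\alpha_j\le1$. Choose $a_j\in[\alpha_j,2\alpha_j]$ with $a_j\rho_j=\alpha_j$, and define
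$$\mu_{j,r}=T^{-r}\,\Phi_j^{(r)}(1)/\Phi_j(1).$$

*Proof of* (a) *and* (b). Property (b) follows from (2.4). Evaluating (2.5) at $1$ and dividing by $T^r\Phi_{j+1}(1)$ gives $\mu_{j+1,r}=\rho_j\mu_{j,r}+\alpha_j\mu_{j,r+1}$. The case $r=0$ shows that $\rho_j=1-\alpha_j\varepsilon_j$, and (a) follows.

*Concentration.* Put $t_j=1-\mathbb EZ_j$ and $V_j=Z_j-\mathbb EZ_j$, so that $1-Z_j=t_j-V_j$. Then
$$t_N=1,\qquad0<t_{j+1}-t_j\le1/T,\qquad t_j\le s_j/T-1. \tag{2.6}$$
Let $|\lambda|\le m/2$. The beta integral and the product formula for $\Gamma$ give
$$\mathbb Ee^{\lambda Y}=\frac{\Gamma(\frac{m+\lambda}2)\Gamma(\frac{m-\lambda}2)}{\Gamma(\frac m2)^2}=\prod_{i\ge0}\Big(1-\frac{\lambda^2}{(m+2i)^2}\Big)^{-1}\le e^{2\lambda^2/m}.$$
Also $\mathbb Ee^{y(\xi_i-1)}=e^{-y}/(1-y)\le e^{y^2}$ for $|y|\le\frac12$, and $\sum a_i^2/T^2\le4/T\le1/m$. Thus $\mathbb Ee^{\lambda V_j}\le e^{3\lambda^2/m}$. The choices $\lambda=\pm\eta m/6$ and $\lambda=\pm\sqrt m$ give, respectively,
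$$\Pr(|V_j|\ge\eta)\le2e^{-\eta^2m/12}\quad(0<\eta\le1),\qquad\mathbb E|V_j|^k\le2e^3k!\,m^{-k/2}. \tag{2.7}$$
From (2.3) and (2.7) we obtain, for $t_j\ge2^{-p}$,
$$\Phi_j^{(r)}(1)=\frac{p!}{(p-r)!}\,t_j^{\,p-r}+o(1)\qquad(0\le r\le p). \tag{2.8}$$

*Proof of* (c). Since $t_0\le-1$, the Cauchy–Schwarz inequality and (2.7) give
$$\Phi_0(1)\le\mathbb E[|V_0|^p;|V_0|\ge1]\le Ce^{-m/24}.$$
By (2.8), $\Phi_N(1)\to1$. As $\alpha_j\varepsilon_j\le\frac12$,
$$\exp\Big(-2\sum_{j<N}\alpha_j\varepsilon_j\Big)\le\prod_{j<N}\rho_j=\frac{\Phi_0(1)}{\Phi_N(1)}\le Ce^{-m/24}.$$
Hence $\sum_{j<N}\alpha_j\varepsilon_j\ge\gamma\sigma$ for a suitable $\gamma$ and large $\sigma$.

Convolutions of log-concave functions are log-concave [Prékopa, 1973]. This applies to $\Phi_j$ and $\Phi_j^{(-1)}$, whose factors are $g$, exponential densities and a power restricted to $(0,\infty)$. Therefore
$$\mu_{j,2}\le\varepsilon_j^2,\qquad\mu_{j,-1}\varepsilon_j\le1 .$$
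By (a), $\varepsilon_{j+1}-\varepsilon_j=\alpha_j(\mu_{j,2}-\varepsilon_j^2)\le0$. So the $\alpha$-weighted mean of the $\varepsilon_i$ over an initial segment is at least their mean over the block, which is at least $\gamma$. This is the first part of (c). In particular $\varepsilon_0\ge\gamma$, and (a) with $r=-1$ gives
$$\mu_{j,-1}\le\mu_{0,-1}+s_j\le1/\gamma+\sigma\le2\sigma .$$

*Proof of* (d). For $i=0,\dots,p$ let $j_i$ be the first index with $t_j\ge2^{-i}$. By (2.6), $j_0=N$, $s_{j_i}>\sigma/2$ and $t_{j_i}\to2^{-i}$. We place weights on these indices only, and determine them from
$$\sum_ib_{j_i}=1,\qquad\sum_ib_{j_i}\mu_{j_i,r}=0\quad(1\le r\le p). \tag{2.9}$$
By (2.8), $\frac{(p-r)!}{p!}T^r\mu_{j_i,r}\to2^{ir}$. After its rows are scaled, (2.9) thus converges to a nonsingular Vandermonde system. The solution of the limiting system has entries $\prod_{l\ne i}(1-2^{i-l})^{-1}$, whose absolute values add up to at most
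$$\prod_{k\ge1}(1-2^{-k})^{-1}\cdot\sum_{i\ge0}\prod_{k=1}^i(2^k-1)^{-1}<3.5\cdot2.4<9 .$$
So for large $\sigma$ the system (2.9) has a solution with $\sum|b_j|\le9$.

It remains to treat $p<r\le m$. Let $j$ be one of the $j_i$. Since $|g_j'|\le mg_j$, we have $g_j\ge g_j(1)/e$ on $[1,1+1/m]$. Hence
$$g_j(1)\le em\Pr(V_j\ge t_j)\le2em\exp(-4^{-p}m/12).$$
By (2.8), $\Phi_j(1)$ is bounded away from zero. Using (b), (2.3) and $\delta T\ge m$, we get
$$|\mu_{j,r}|\le\delta^{r}(\delta T)^{-p-1}\frac{p!\,g_j(1)}{\Phi_j(1)}\le C\delta^r\exp(-4^{-p}m/12).$$
This gives (d) after $\gamma$ is decreased. ∎

We now run (1.1) over one such block.

**2.6. Proposition.** *There are $p_0\ge0$, $\delta_0\in(0,1]$ and $K$, depending only on $M$, $q$ and $L$, with the following property. Let $p\ge p_0$ and $\delta\le\delta_0$, and take a block as in Lemma 2.5 with $(1+L^2)\alpha_j\le\gamma$ for all $j$. Generate $x^1,\dots,x^N$ by (1.1) from any $x^0$, and put $\theta=e^{-\gamma\sigma/4}$. Then*
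$$\|x^N\|\le\theta\|x^0\|+K\sigma, \tag{2.10}$$
$$\Big\|\sum_jb_j\{-F(x^j)\}_+-v\Big\|\le K\theta(\|x^0\|+\sigma). \tag{2.11}$$
*If the problem is solvable, then also*
$$\|x^j-\bar x\|\le e^{-\gamma s_j/2}\|x^0-\bar x\|+K(\delta+\sigma\theta)\qquad(0\le j\le N), \tag{2.12}$$
$$\Big\|\sum_jb_jx^j-\bar x\Big\|\le K\theta(\|x^0\|+\sigma). \tag{2.13}$$
*If moreover $\bar x+F(\bar x)>0$, one may take $p_0=0$.*

*Proof.* Choose $C$ and $R\ge1$ so that the coefficients of $\varepsilon^r$ in $z$, $u$ and $w$ have norm at most $CR^r$. We require $\delta_0\le1/(eR)$. For a scalar or vector series $f=\sum_{r\ge-1}f_r\varepsilon^r$ put
$$[f]_j=\sum_{r=-1}^mf_r\mu_{j,r}.$$
This operation is linear and leaves constants unchanged.

It also preserves signs. Suppose that $f$ is a nonzero scalar series which converges and is nonnegative for small $\varepsilon>0$. Its leading coefficient $f_\nu$ is positive. If $\nu\le p+1$, Lemma 2.5(b) gives
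$$[f]_j\ge\mu_{j,\nu}\Big(f_\nu-\sum_{r>\nu}|f_r|\delta^{r-\nu}\Big)\ge0, \tag{2.14}$$
provided $\delta$ is below a bound depending only on $f$. Choose $p_0$ and $\delta_0$ so that this applies to every component of $z$, $u$ and $w$ that is not identically zero. If $\bar x+F(\bar x)>0$, all these components have $\nu\le1$, so $p_0=0$ suffices.

Put $z^j=[z]_j$, $u^j=[u]_j$ and $w^j=[w]_j$. These vectors are nonnegative. The first two vanish off $J$, and the third vanishes on $J$. By linearity $F(z^j)=w^j-u^j$. Therefore
$$\{z^{j+1}-\alpha_jw^j\}_+=z^{j+1},\qquad\{-F(z^j)\}_+=u^j. \tag{2.15}$$
Multiplying the recursion (a) by $c_r$ and summing over $r$ gives
$$z^{j+1}=(1-\alpha_j\varepsilon_j)z^j+\alpha_ju^j+\alpha_j\mu_{j,m+1}c_m ,$$
that is,
$$(1-\alpha_j\varepsilon_j)z^j-\alpha_jF(z^j)=z^{j+1}-\alpha_jw^j-\alpha_j\mu_{j,m+1}c_m .$$
Here $\|\mu_{j,m+1}c_m\|\le C(R\delta)^m\le Ce^{-\gamma\sigma}$. By (2.15), the sequence $\{z^j\}$ thus satisfies (1.1) up to an error of at most $C\alpha_je^{-\gamma\sigma}$ at step $j$.

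Let $D_j=\|x^j-z^j\|$. We have
$$(1-\alpha_j\varepsilon_j)^2+\alpha_j^2L^2\le1-2\alpha_j\varepsilon_j+\gamma\alpha_j ,$$
so Proposition 2.3 yields
$$D_{j+1}\le e^{-\alpha_j\varepsilon_j+\gamma\alpha_j/2}D_j+C\alpha_je^{-\gamma\sigma}.$$
By (c), the product of the first $j$ exponential factors is at most $e^{-\gamma s_j/2}$. Any product of consecutive factors is at most $e^{\gamma\sigma/2}$. Hence
$$D_j\le e^{-\gamma s_j/2}D_0+C\sigma\theta^2. \tag{2.16}$$
Next, (b) gives
$$\|z^j-\mu_{j,-1}v-c_0\|\le C\sum_{r\ge1}(R\delta)^r\le2CR\delta. \tag{2.17}$$
Together with (c) this shows that $\|z^j\|\le K_1\sigma$ for a constant $K_1$. Therefore
$$D_j\le\theta\big(\|x^0\|+(K_1+C)\sigma\big)\qquad\text{whenever }s_j\ge\sigma/2. \tag{2.18}$$
The case $j=N$ gives (2.10). If the problem is solvable, then $v=0$ and $c_0=\bar x$, and (2.12) follows from (2.16) and (2.17).

The series $u$ has no pole, and its constant term is $v$. By (d),
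$$\Big\|\sum_jb_ju^j-v\Big\|\le Ce^{-\gamma\sigma}\sum_{r\ge1}(R\delta)^r\le C\theta .$$
By (2.15), $\|\{-F(x^j)\}_+-u^j\|\le LD_j$. The weights have absolute sum at most $9$ and are supported where (2.18) holds, so (2.11) follows. In the solvable case $z$ has no pole and has constant term $\bar x$. The same computation gives $\|\sum_jb_jz^j-\bar x\|\le C\theta$, and (2.13) follows from (2.18). ∎

Joining blocks of increasing length gives our principal result.

**2.7. Theorem.** *Let $\alpha_n>0$ and $\omega_n\ge0$ satisfy*
$$\alpha_n\to0,\qquad S_n\to\infty,\qquad\omega_n/S_n\to0 .$$
*There are positive numbers $\varepsilon_n\to0$ with $\alpha_n\varepsilon_n\le1$, and a triangular convergence preserving matrix $B$ with absolute row sums at most $9$, which depend only on $\{\alpha_n\}$ and $\{\omega_n\}$ and have the following property.*

*Let $M$ be a positive semidefinite matrix of any order $d$, and let $q,x^0\in\Re^d$. Let $\{x^n\}$ be generated by (1.1), and let $\{y^n\}$ be its $B$-transform.*

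(i) *If LCP$(M,q)$ is solvable, then $x^n\to\bar x$, and*
$$\|y^n-\bar x\|\le e^{-\omega_n}\qquad\text{for all sufficiently large }n .$$

(ii) *If LCP$(M,q)$ is not solvable, then $\|x^n\|\to\infty$. For all sufficiently large $n$, the $B$-transform of $\{-Mx^n-q\}_+$ is within $e^{-\omega_n}$ of the certificate $v\ne0$ of Proposition 2.4.*

*In particular, solvability is equivalent to boundedness of $\{x^n\}$.*

*Proof.* We first define the method. Let $n_k$ be the least $n$ with $S_n\ge2^k$. Block $k$ consists of the steps $\alpha_n$ with $n_k\le n<n_{k+1}$. Their sum $\sigma_k$ equals $2^k+o(1)$. Put
$$\eta_k=2^{-k/2}+\sup_{n\ge n_k}(\alpha_n+\omega_n/S_n),$$
so that $\eta_k\to0$. For large $k$ let $p_k$ be the largest integer $p\in[1,k]$ with $\gamma(p,1/p)\ge\sqrt{\eta_k}$. Every fixed $p$ eventually qualifies, so $p_k\to\infty$. Write $\gamma_k=\gamma(p_k,1/p_k)$. There is $k_0$ such that, for $k\ge k_0$ and $n\ge n_k$,
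$$\sigma_k\ge2^{k-1},\qquad\gamma_k\sigma_k\ge2^{3k/4-1}\ge1,\qquad\alpha_n\le\eta_k\le\gamma_k\sqrt{\eta_k}\le\tfrac12. \tag{2.19}$$

For $k\ge k_0$ apply Lemma 2.5 to block $k$, with $p=p_k$ and $\delta=1/p_k$. This defines $\varepsilon_n\in(0,1/p_k]$ for $n_k\le n<n_{k+1}$, and it defines weights on the indices $n_k,\dots,n_{k+1}$. Use these weights as row $n$ of $B$ for all $n$ with $n_{k+1}\le n<n_{k+2}$. For $n<n_{k_0}$ put $\varepsilon_n=\min(1,1/\alpha_n)$, and for $n<n_{k_0+1}$ use the rows of the identity matrix.

The matrix $B$ is triangular, its row sums are $1$, and its absolute row sums are at most $9$. Each column has finitely many nonzero entries. By Theorem 2.2 it is convergence preserving.

Now fix $M$, $q$ and $x^0$. By (2.19) and $p_k\to\infty$, Proposition 2.6 applies to every sufficiently late block. From (2.10) we get $\|x^{n_k}\|=O(2^k)$. Put $\theta_k=e^{-\gamma_k\sigma_k/4}$. On block $k$ the right sides of (2.11) and (2.13) are $O(2^k\theta_k)$. By (2.19) they are at most
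$$e^{-\gamma_k\sigma_k/5} \tag{2.20}$$
for large $k$. On the other hand, for large $k$ and $n_{k+1}\le n<n_{k+2}$,
$$\omega_n\le\eta_kS_n\le\eta_k2^{k+2}\le8\sqrt{\eta_k}\,\gamma_k\sigma_k\le\gamma_k\sigma_k/5 .$$
This proves the two error bounds.

Suppose that the problem is solvable. Since $2^k\theta_k\to0$ and $1/p_k\to0$, inequality (2.12) at the end of each block shows that $x^{n_k}\to\bar x$. The same inequality inside the blocks then gives $x^n\to\bar x$.

Suppose that it is not solvable, so that $v\ne0$. For $n\ge1$ we have $x^n\ge0$, and so $\phi_n:=v^Tx^n\ge0$. By (2.1),
$$\phi_{n+1}\ge(1-\alpha_n\varepsilon_n)\phi_n+\alpha_n\|v\|^2 .$$
Fix $\lambda>0$. Eventually $\varepsilon_n\le\lambda$ and $\alpha_n\lambda\le1$, and then
$$\phi_{n+1}-\|v\|^2/\lambda\ge(1-\alpha_n\lambda)(\phi_n-\|v\|^2/\lambda).$$
Since $S_n\to\infty$, it follows that $\liminf\phi_n\ge\|v\|^2/\lambda$. As $\lambda$ is arbitrary, $\|x^n\|\to\infty$. ∎

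**2.8. Corollary.**

(1) *For every nonnegative $\omega_n=o(n)$ there are steps, independent of the problem, for which the conclusions of Theorem 2.7 hold.*

(2) *Under the hypotheses of Theorem 2.7 there are another sequence $\{\varepsilon_n\}$ and indices $j(n)\le n$, both independent of the problem, with the following property. For every solvable monotone LCP$(M,q)$ with $\bar x+F(\bar x)>0$, the iterates themselves satisfy $\|x^{j(n)}-\bar x\|\le e^{-\omega_n}$ for large $n$.*

(3) *For a given solvable monotone LCP$(M,q)$, fix $p\ge p_0$, $\delta\le\delta_0$ and a constant step $\alpha\le\gamma/(2+2L^2)$, where $\gamma=\gamma(p,\delta)$. If these values are used on all late blocks of the above construction, then $\|y^n-\bar x\|\le e^{-\gamma\alpha n/40}$ for large $n$.*

*Proof.* For (1) take $\alpha_n^2=\sup_{j\ge n}(1+\omega_j)/(1+j)$. Then $\alpha_n\downarrow0$ and $S_n\ge n\alpha_n\to\infty$, and $\omega_n/S_n\le2\alpha_n$ for $n\ge1$.

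For (2) repeat the proof of Theorem 2.7 with the pair $(0,1/p)$ in place of $(p,1/p)$. Proposition 2.6 applies because $p_0=0$. By Lemma 2.5(d), each row of $B$ selects a single iterate.

For (3), the derivation of (2.20) remains valid with $\gamma_k=\gamma$. For $n<n_{k+2}$ and large $k$ we have $\alpha n=S_n<2^{k+2}\le8\sigma_k$, which gives the bound. ∎

The condition $\omega_n/S_n\to0$ in Theorem 2.7 cannot be weakened, even for $d=1$.

**2.9. Theorem.** *Let $\{\alpha_n\}$ be positive and bounded with $S_n\to\infty$, and let $0\le\alpha_n\varepsilon_n\le1$. Let $B$ be triangular with bounded absolute row sums, and let $\omega_n\ge0$. For $\lambda\in(0,1]$ apply (1.1) with $x^0=0$ to LCP$(\lambda,-\lambda)$, whose solution is $1$. Suppose that for every such $\lambda$ the $B$-transform satisfies $|y^n-1|=O(e^{-\omega_n})$, with a constant that may depend on $\lambda$. Then $\omega_n/S_n\to0$.*

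*In particular, if $\alpha_n\to0$, no single choice of $\{\varepsilon_n\}$ and $B$ converges linearly on all these problems, even with a ratio depending on $\lambda$.*

*Proof.* Define polynomials in a complex variable $\zeta$ by $P_0=0$ and
$$P_{n+1}(\zeta)=(1-\alpha_n\varepsilon_n)P_n(\zeta)+\alpha_n\zeta\,(1-P_n(\zeta)).$$
Let $\lambda_0=\min(1,1/\sup\alpha_n)$. For $0<\lambda\le\lambda_0$, induction gives $P_n(\lambda)\in[0,1]$. The projection in (1.1) is then inactive, and $x^n=P_n(\lambda)$. Moreover $P_n(0)=0$ and
$$1+|P_{n+1}(\zeta)|\le(1+\alpha_n|\zeta|)(1+|P_n(\zeta)|).$$
Hence $f_n=1-\sum_jB_{nj}P_j$ satisfies, for a constant $C$,
$$f_n(0)=1,\qquad|f_n(\zeta)|\le Ce^{|\zeta|S_n},\qquad f_n(\lambda)=1-y^n\quad(0<\lambda\le\lambda_0).$$

Let $h$ be the harmonic measure at $0$ of the domain $\{|\zeta|<2\}\setminus[\frac12,1]$. It is a probability measure on the boundary and gives the slit a mass $h_0>0$. By subharmonicity, $\log|f(0)|\le\int\log|f|\,dh$ for every polynomial $f$; see [Ransford, 1995, Chapter 4]. For $0<\rho\le\lambda_0$ we thus have
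$$0\le\int\frac{\log|f_n(\rho\zeta)|}{S_n}\,dh(\zeta).$$
Suppose that $\omega_n\ge cS_n$ along a subsequence, with $c>0$. The integrands are uniformly bounded above. Along the subsequence their upper limit is at most $-c$ on the slit and at most $2\rho$ on the circle. Fatou's lemma gives $0\le-ch_0+2\rho$, which is false for small $\rho$.

Finally, if $\alpha_n\to0$, then $S_n=o(n)$. Linear convergence for every $\lambda$ would then give the hypothesis with $\omega_n=S_n$, which is impossible. ∎

**2.10. Remark.** Several ingredients come from earlier work. The pairing of (1.1) with a summability matrix, and the boundedness criterion, are those of [Subramanian, 1986]. Laurent expansions of regularized piecewise linear problems appear in [Kohlberg, 1980]. Rational solutions of complementarity problems, and the signs of their leading coefficients, are used to construct trajectories in [Heemels, Schumacher and Weiland, 1999]; inequality (2.14) is in that spirit. The gain from switching a parameter smoothly is familiar in adiabatic theory [Nenciu, 1993], and has been applied to linear systems in [An and Lin, 2019]. Smooth weights play a similar role for ergodic averages in [Das and Yorke, 2018]. The limiting weights in (2.9) are the classical Richardson–Romberg weights. What Lemma 2.5 adds is a schedule, for arbitrary given steps, that preserves the signs of a degenerate problem and leaves only $p$ bias terms that are not exponentially small.

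## § 3. Application to Piecewise Affine NLCP(F)

The proof of Proposition 2.6 uses the affine form of $F$ only along the path and at the points $z^j$. This lets us treat a class of nonlinear problems by the same method, with no constraint qualification.

**3.1. Definition.** *A map $F:\Re^d\to\Re^d$ is piecewise affine if $\Re^d$ is the union of finitely many closed convex polyhedra with nonempty interiors, called pieces, on each of which $F$ is affine.*

Such a map is Lipschitzian. If it is monotone, the matrix of each piece is positive semidefinite.

**3.2. Theorem.** *Let $\{\alpha_n\}$ and $\{\omega_n\}$ be as in Theorem 2.7, and let $\{\varepsilon_n\}$ and $B$ be those constructed in its proof. Let $F$ be monotone and piecewise affine. Generate $\{x^n\}$ by (1.1) from any $x^0$, and let $\{y^n\}$ be its $B$-transform. Then NLCP$(F)$ is solvable if and only if $\{x^n\}$ is bounded. In that case $x^n\to\bar x$, and $\|y^n-\bar x\|\le e^{-\omega_n}$ for all sufficiently large $n$.*

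*Proof.* Let $z(\varepsilon)$ be the solution of NLCP$(F+\varepsilon I)$. If it lies in a piece on which $F(x)=Mx+q$, it also solves LCP$(M+\varepsilon I,q)$. By Proposition 2.4, the path of the linear problem attached to each piece is rational for small $\varepsilon$. So it lies in that piece either for all small $\varepsilon$ or for none. Since there are finitely many pieces, one piece $\Pi=\{x:Ax\ge a\}$ contains its own path for all small $\varepsilon$. By uniqueness this path is $z(\varepsilon)$. Let $M$, $q$, $c_r$ and $v$ refer to this piece.

The last paragraph of the proof of Proposition 2.4 uses only monotonicity and continuity. Hence NLCP$(F)$ is solvable if and only if $v=0$, and then $c_0=\bar x$.

In the proof of Proposition 2.6, choose $p_0$ and $\delta_0$ so that (2.14) applies also to the nonzero components of $Az(\varepsilon)-a$. Then
$$Az^j-a=[Az-a]_j\ge0 ,$$
so $z^j\in\Pi$ and $F(z^j)=Mz^j+q=w^j-u^j$. The rest of that proof uses $F$ only through this identity, monotonicity and the Lipschitz constant. Thus (2.10)–(2.18) remain valid. As in Theorem 2.7, they give $\|x^{n_k}\|=O(2^k)$ and all the assertions for the solvable case.

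If the problem is not solvable, then $v\ne0$. Consider the last index $N$ of block $k$. By (2.18), $\|x^{n_{k+1}}-z^N\|\to0$ as $k\to\infty$. Lemma 2.5(b) with $r=-1$ and $l=0$ gives $\mu_{N,-1}\ge1/\delta=p_k$. So (2.17) yields
$$\|x^{n_{k+1}}\|\ge p_k\|v\|-O(1),$$
and the iterates are unbounded. ∎

**3.3. Remarks.**

1. The earlier parameter choices are slow on a fixed problem, not only in the worst case. Take $M=1$, $q=-1$ and $x^0=0$, with $\alpha_n\le1$, so that $x^n\in[0,1]$ and $x^1=\alpha_0$. In [Subramanian, 1986] one has $\alpha_0<1$, and the weighted mean of $x^1,\dots,x^n$ has error at least $\alpha_1(1-\alpha_0)/S_{n+1}$. Under (1.2), $S_n=O(\sqrt n)$.

   For the iterates themselves, suppose that $\alpha_n\to0$, $S_n\to\infty$ and $\varepsilon_n\downarrow0$. Eventually $1-x^{n+1}$ is a convex combination of $1-x^n$ and $\varepsilon_n/(1+\varepsilon_n)$, with weight $\alpha_n(1+\varepsilon_n)$ on the latter. Hence $1-x^n\ge(1-o(1))\varepsilon_n$. In [Cai and Zheng, 2026], $\varepsilon_n$ is of order $n^{-1/2}$.

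2. Theorem 2.7 admits every step sequence in (1.2), but it supplies its own $\{\varepsilon_n\}$ and $B$. This sequence is nonincreasing within each block and has $\sum\alpha_n\varepsilon_n=\infty$. The matrix has negative entries, so $y^n$ may leave the orthant, but $\{y^n\}_+$ obeys the same error bound. Errors in the iterates are amplified by the transform by a factor of at most $9$.

3. Our estimates count iterations of (1.1). They do not include the work of computing $\{\varepsilon_n\}$ and $B$, which is the same for all problems. Being asymptotic, they do not replace the uniform residual bounds cited in § 1, and we make no claim about practical performance.

## References

[1] An D.; Lin L.: Quantum linear system solver based on time-optimal adiabatic quantum computing and quantum approximate optimization algorithm, arXiv:1909.05500, 2019.

[2] Bach F.: On the effectiveness of Richardson extrapolation in machine learning, arXiv:2002.02835, 2020.

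[3] Bakushinskii A. B.: Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization, *USSR Comput. Math. Math. Phys.*, **17** (6), 1977, 12–24.

[4] Cai Y.; Zheng W.: Last-iterate convergence of anchored gradient descent, arXiv:2604.12235, 2026.

[5] Chen Z.: A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905, 2026.

[6] Das S.; Yorke J. A.: Super convergence of ergodic averages for quasiperiodic orbits, *Nonlinearity*, **31**, 2018, 491–501.

[7] He B. S.: A modified projection and contraction method for a class of linear complementarity problems, *J. Comput. Math.*, **14**, 1996, 54–63.

[8] Heemels W. P. M. H.; Schumacher J. M.; Weiland S.: The rational complementarity problem, *Linear Algebra Appl.*, **294**, 1999, 93–135.

[9] Karamardian S.: The complementarity problem, *Mathematical Programming*, **2**, 1972, 107–129.

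[10] Kohlberg E.: Invariant half-lines of nonexpansive piecewise-linear transformations, *Math. Oper. Res.*, **5**, 1980, 366–372.

[11] Lu H.; Yang J.: Restarted Halpern PDHG for linear programming, arXiv:2407.16144, 2024.

[12] Nenciu G.: Linear adiabatic theory. Exponential estimates, *Comm. Math. Phys.*, **152**, 1993, 479–496.

[13] Peyerimhoff A.: Lectures on Summability, Lecture Notes in Mathematics 107, Springer, Berlin, 1969.

[14] Prékopa A.: On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)*, **34**, 1973, 335–343.

[15] Ransford T.: Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[16] Ryu E. K.; Yuan K.; Yin W.: ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems, arXiv:1905.10899, 2019.

[17] Subramanian P. K.: Fixed point methods for the complementarity problem, paper received July 28, 1986.

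[18] Surina A.; Suggala A.; Tsoukalas G.; Kovsharov A.; Shirobokov S.; Ruiz F. J. R.; Kohli P.; Chaudhuri S.: An improved last-iterate convergence rate for anchored gradient descent ascent, arXiv:2604.03782, 2026.

[19] Tseng P.: On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60**, 1995, 237–252.
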